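# Hardness of Full-Likelihood Credal Classification with Many Classes and One Missing Label

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood-based naive credal classifier counts the instance to be classified as an extra observation with a missing label. To keep inference simple, it lets this label range only over the two classes being compared. We study the cost of dropping this simplification when the number of classes is part of the input. For every fixed rational threshold in $(0,1]$, the dominance test becomes coNP-hard in two cases: when two features have training values missing at random, and when the training data are complete but three arcs are added to the naive graph. The same construction shows that maximising the likelihood of a Bayesian network is NP-hard when a single entry of the data table is missing.

We also give an algorithm for naive classifiers with missing training features and for augmented naive classifiers with complete training data. It computes the maximum log-likelihood, and the logarithm of the threshold at which dominance sets in, with error $\varepsilon$. Its running time is $\varepsilon^{-1/2}$, up to factors polynomial in the input size and in $\log(1/\varepsilon)$. Under the strong exponential time hypothesis, the exponent $1/2$ is optimal.

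**Keywords.** Credal classification, likelihood-based learning, missing data, Bayesian networks, computational complexity.

## 1 Introduction

A *credal* classifier may return several classes when the data do not single out one. The naive credal classifier [15] does so by means of a set of priors. Building on [7], Antonucci, Cattaneo and Corani [4] proposed instead to retain every naive Bayes model whose likelihood is at least a fraction $\alpha$ of the maximum. In their *likelihood-based naive credal classifier* (LNCC), a class is discarded if some other class is more probable under all the retained models.

To cope with zero counts, the LNCC includes the test instance in the likelihood. Its label is unknown, so it contributes a sum over all the classes. We call the result the *full* likelihood. The inference formula of [4] is obtained after truncating this sum to the two classes under comparison. Different comparisons therefore use different sets of models, whereas the full likelihood defines a single credal set. Incomplete training data and richer graphs are among the extensions proposed in [4].

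In this paper we show that, for either extension, the truncation separates an easy problem from a hard one. With it, the threshold at which one class starts to dominate another can be approximated in time polynomial in the input size and in the number of digits required. Without it, dominance is coNP-hard, already for Boolean features and for data sets listed row by row. We then determine how the running time depends on the accuracy $\varepsilon$. The order $\varepsilon^{-1/2}$ is attainable, and no smaller exponent is, unless the *strong exponential time hypothesis* (SETH) fails.

Likelihood-based classification was extended to general graphs in [5], and the cost of likelihood cuts remains a concern in credal prediction [9]. We know of no earlier complexity lower bound for the dominance test studied here. Hardness results for credal networks [10] do not apply directly, because they take local credal sets as input, while here the credal set is dictated by the data. Likelihood maximisation is known to be hard for phylogenetic trees ([12]; see [8] for fixed trees), topic models [6] and Gaussian mixtures [13]. In those models every observation has unobserved components. Our construction needs one missing entry in the whole table. This is the least possible, since complete data give a closed formula.

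Sections 2 and 3 describe the classifiers and the dominance test. The results are stated in Section 4 and their limits are discussed in Section 5. All proofs are collected in the appendix.

## 2 Naive and Augmented Naive Classifiers

Let the class variable $C$ take $K\ge2$ values, and let $F_1,\dots,F_m$ be discrete features, each with at least two values. We are given $d$ labelled training instances and a complete feature vector $\tilde{\mathbf f}$ to be classified. Let $n_c$ be the number of training instances of class $c$. We consider two settings.

In the *naive setting*, the features are independent given the class, and their training values may be missing at random. Here $n_{cj}$ counts the instances of class $c$ in which $F_j$ is observed.

In the *augmented setting*, the training data are complete, $C$ is a parent of every feature, and an acyclic graph on the features is given. Here $n_{cj}$ counts the instances of class $c$ in which the other parents of $F_j$ agree with $\tilde{\mathbf f}$.

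In both settings, let $k_{cj}$ be the number of these $n_{cj}$ instances with $F_j=\tilde f_j$. Let $\theta_c$ be the chance of class $c$, and $\theta_{cj}$ the chance of $\tilde f_j$ given $c$ and the parent values in $\tilde{\mathbf f}$. The joint chance of $(c,\tilde{\mathbf f})$ is $\pi_c:=\theta_c\prod_j\theta_{cj}$. The remaining parameters can be maximised out in closed form. The probability of the training data then becomes

$$l(\theta)\propto\prod_c\Big[\theta_c^{n_c}\prod_j\theta_{cj}^{k_{cj}}(1-\theta_{cj})^{n_{cj}-k_{cj}}\Big],\tag{1}$$

with an explicit constant. A class is thus described by $n_c$ and its *pairs* $(k_{cj},n_{cj})$.

## 3 Likelihood-Based Dominance

The full likelihood and its maximum are

$$L(\theta):=l(\theta)\sum_c\pi_c,\qquad \hat L:=\max_\theta L(\theta).\tag{2}$$

Class $c'$ *dominates* $c''$ at level $\alpha$ if $\pi_{c'}>\pi_{c''}$ whenever $L(\theta)\ge\alpha\hat L$. Equivalently, $\alpha$ exceeds the *critical level*

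$$\alpha^*:=\max\{L(\theta):\pi_{c''}\ge\pi_{c'}\}\,/\,\hat L.\tag{3}$$

The truncation of [4] replaces the sum in (2) by $\pi_{c'}+\pi_{c''}$.

Write $\psi(u):=u\log u$, with $\psi(0)=0$, and $k_c:=\min_jk_{cj}$. For $u\ge-k_c$ define

$$\phi_c(u):=\psi(n_c+u)-\psi(n_c)+\sum_j\big[\psi(k_{cj}+u)-\psi(k_{cj})-\psi(n_{cj}+u)+\psi(n_{cj})\big].$$

On $[0,1]$ put $g_c:=\phi_c-\psi$. Then $g_c(0)=0$ and

$$g_c'(u)=\log\frac{p_c(u)}u,\qquad p_c(u):=(n_c+u)\prod_j\frac{k_{cj}+u}{n_{cj}+u},\tag{4}$$

$$\phi_c''(u)=(\log p_c)'(u)=\frac1{n_c+u}+\sum_j\frac{n_{cj}-k_{cj}}{(k_{cj}+u)(n_{cj}+u)}>0.\tag{5}$$

For a mass function $q$ on the classes, let $G(q):=\sum_cg_c(q_c)$. Let $\hat\theta(q)$ have components $(n_c+q_c)/(d+1)$ and $(k_{cj}+q_c)/(n_{cj}+q_c)$, with $0/0:=1$. Finally, put $\kappa:=\log\max_\theta l(\theta)+\psi(d)-\psi(d+1)$.

The following lemma combines the modified counts of [4, 7] with the variational form of the likelihood [11].

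**Lemma 1.** *(a) Let $t\in\mathbb R^K$ have sum one, and let $\theta$ range over the positive parameter vectors. Then*

$$\sup_\theta\Big[\log l(\theta)+\sum_ct_c\log\pi_c\Big]=\kappa+\sum_c\phi_c(t_c)$$

*if $t_c\ge-k_c$ for all $c$. Otherwise the supremum is infinite.*

*(b) If $L(\theta)>0$ and $q_c\propto\pi_c$, then $\log L(\theta)\le\kappa+G(q)$. Conversely, $\log L(\hat\theta(q))\ge\kappa+G(q)$ for every mass function $q$. Hence $\log\hat L=\kappa+\max_qG(q)$.*

Maximising the likelihood therefore amounts to sharing one unit of mass among the classes.

**Example 1.** *Consider a class with $n_c=10$ and pairs $(0,3)$ and $(2,4)$. Then*

$$g_c''(u)=\frac1{10+u}+\frac1{2+u}-\frac1{3+u}-\frac1{4+u},$$

*which decreases on $[0,1]$ from $1/60$ to $-17/660$. Thus $g_c$ is S-shaped: first convex, then concave. With complete data and the naive graph, a zero count would instead make $g_c$ convex throughout, by (5).*

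## 4 Computational Complexity

The input consists of the graph, the data table and the test instance. In particular, no count exceeds the size of the input.

### 4.1 Lower Bounds

We use two types of instances, both with Boolean features:

- *type I:* the naive setting, with missing values in only two features;
- *type II:* the augmented setting, where the only arcs between features are $F_1\to F_3$, $F_2\to F_3$ and $F_3\to F_4$.

In an instance of type II, the test label is the only missing entry.

**Theorem 1.** *Fix a rational $\alpha\in(0,1]$. On instances of either type, with the numbers of classes and features part of the input:*

*(a) deciding whether $c'$ dominates $c''$ at level $\alpha$ is coNP-hard;*

*(b) deciding whether $\hat L$ is at least a given rational number is NP-hard.*

The reduction is from the NP-complete problem Subset Sum: given positive integers $b_1,\dots,b_\nu\le B$, does some subset sum to $B$? Allocation problems with freely chosen S-shaped returns are known to be NP-hard [3]. The difficulty here is that the functions $g_c$ must be tuned with exponential precision using only polynomially bounded counts. We use moves that alter one low-order Taylor coefficient of $g_c$ at a time. We combine them through fractions with small coprime denominators, a device used for other problems in [14].

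The reduction loses very little accuracy, so it also gives a quantitative bound. Abboud, Bringmann, Hermelin and Shabtay [1] proved that, under SETH, for every $\delta>0$ there is $\delta'>0$ such that Subset Sum cannot be solved in time $O(B^{1-\delta}2^{\delta'\nu})$.

**Theorem 2.** *Let $0<\delta<1/2$. Suppose that, on instances of one of the two types, $\log\hat L$ or $\log\alpha^*$ can be computed with additive error $\varepsilon$ in time $\mathrm{poly}(\mathrm{size})\cdot\varepsilon^{-1/2+\delta}$. Then Subset Sum can be solved in time $\mathrm{poly}(\nu)\cdot B^{1-\delta}$, and SETH is false.*

### 4.2 A Matching Algorithm

**Theorem 3.** *In both settings of Section 2, $\log\hat L$ and $\log\alpha^*$ can be computed with additive error $\varepsilon\in(0,1/2)$ in*

$$\mathrm{poly}(\mathrm{size},\log(1/\varepsilon))\cdot\varepsilon^{-1/2}$$

*bit operations. For the truncated likelihood, $\mathrm{poly}(\mathrm{size},\log(1/\varepsilon))$ operations suffice.*

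The algorithm thus decides dominance whenever $|\log(\alpha/\alpha^*)|>2\varepsilon$. It is a dynamic programme over a grid of $O(\tau)$ masses. A non-uniform grid and a suitable order of the classes make the error proportional to $\tau^{-2}$. Monotone matrix search [2] makes the time almost linear in $\tau$.

## 5 Conclusions and Outlooks

Unless P = NP, no polynomial-time dominance test can both use the full likelihood and allow either incomplete training data or arbitrary augmenting arcs. Approximation remains possible, and under SETH its optimal accuracy exponent is $1/2$.

The lower bounds use a growing number of classes and exponentially small differences in log-likelihood. By Theorem 3, inverse-polynomial differences can be resolved efficiently. The lower bounds do not cover naive or tree-augmented classifiers with complete training data. Test instances with missing features are a natural next case to study.

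## Appendix

**Proof of Lemma 1.** The expression in (a) is the logarithm of (1), with $t_c$ added to the exponents of $\theta_c$ and of each $\theta_{cj}$. If an exponent is negative, the expression is unbounded. Otherwise its supremum is given by the relative frequencies of the modified counts, and substitution yields the formula.

For (b), Jensen's inequality gives

$$\log L(\theta)\ge\log l(\theta)+\sum_cq_c\log\pi_c-\sum_c\psi(q_c),\tag{6}$$

with equality for $q_c\propto\pi_c$. For fixed $q$, the right-hand side has maximum $\kappa+G(q)$, attained at $\hat\theta(q)$. □

**Proof of Theorem 1.** Extend the Subset Sum instance by $b_{\nu+1}=\dots=b_{2\nu}=0$. If it is solvable, it now has a solution with exactly $\nu$ elements.

Fix an integer $r\ge10$; large values are needed only for Theorem 2. Let $N:=\nu+\lceil\log_2B\rceil+N_0$, where $N_0$ is a sufficiently large constant. Asymptotic notation refers to $N\to\infty$, with constants depending only on $r$ and $\alpha$. Put

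$$M:=N^8,\quad n:=2M^2,\quad \eta:=\frac1{M\lceil B^{2/(r-3)}\rceil},\quad\rho:=\frac1{BM^2},\quad\Gamma:=\frac{\eta^3\rho^2}M,$$

$$h_i:=\eta(1+\rho b_i),\qquad x_0:=\eta(\nu+\rho B).$$

Then $\eta^r\le\Gamma/M^2$ and $x_0=o(1)$. Both $\log(1/\eta)$ and $\log(1/\Gamma)$ are $O(N)$.

Every class will have $n_c=n$. A *plain feature with count $k$* is a pair $(k,n)$. We first specify the pairs of each class, and realise them by a data table in Step 7.

*Step 1: a base class.* Consider any class with the pairs $(0,3)$ and $(2,4)$ and some plain features with counts $k\ge M$. Put

$$\sigma_s:=2^{-s}-3^{-s}-4^{-s}+n^{-s}+\sum_{\text{plain}}(k^{-s}-n^{-s}).$$

By (4), the function $f(u):=g(u)/u=\int_0^1g'(yu)\,dy$ satisfies, on $[0,1]$,

$$f(u)=g'(0)+\sum_{s\ge1}\frac{(-1)^{s-1}\sigma_s}{s(s+1)}u^s,\qquad g'(0)=\log\frac n6+\sum_{\text{plain}}\log\frac kn.\tag{7}$$

Moreover,

$$-g'''(u)\ge\frac1{(2+u)^2}-\frac1{(3+u)^2}-\frac1{(4+u)^2}\ge\frac19\Big(1-\frac9{16}-\frac9{25}\Big)>\frac1{120}.$$

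Therefore

$$f''\le-1/360\quad\text{on }[0,1].\tag{8}$$

Let $\mathcal P$ consist of $1$ and the first $N^2$ primes, which are $O(N^2\log N)$. The *base class* has the pairs $(0,3)$ and $(2,4)$. It also has a *pool* containing $N^5$ plain features with count $2^twM$ for each $w\in\mathcal P$ and $t=0,\dots,r+1$. The pool has $O(N^7)$ features, with counts in $[M,n/2]$, so at this stage $\sigma_1=-1/12+o(1)$.

Complete the base class by adding plain features with count $M$ until $\sigma_1\ge0$. This takes $\Theta(M)$ features and leaves $\sigma_1<1/M$. The resulting function $f_0$ has $f_0'(0)=O(1/M)$ and $f_0''=O(1)$ on $[0,1]$. Define

$$\lambda:=f_0(\eta)-\eta f_0'(\eta).$$

By (7), $-\lambda$ is positive, of order at least $M$ and at most $M\log N$.

*Step 2: tuning two coefficients.* For $e\in\{1,2\}$ consider the integer polynomial

$$R_e(z):=(1-z)^2\prod_{1\le s\le r,\ s\ne e}(1-2^sz)=\sum_{t=0}^{r+1}R_{e,t}z^t.$$

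The *move* $(e,w)$ adds $R_{e,t}$ plain features with count $2^twM$, for each $t$. Negative numbers mean removal from the pool.

Since $R_e(1)=R_e'(1)=0$, the move preserves the number of features and $g'(0)$. It changes $\sigma_s$ by $R_e(2^{-s})/(wM)^s$. Among $\sigma_1,\dots,\sigma_r$, it therefore changes $\sigma_e$ and no other.

Let $\Pi\ge2^{N^2}$ be the product of $\mathcal P$. Given a real $y=O(1)$, round it to a multiple of $\Pi^{-e}$. By the Chinese remainder theorem, the result can be written as

$$\sum_{w\in\mathcal P}\xi_w/w^e,$$

with integers $0\le\xi_w<w^e$ for $w>1$ and an integer $\xi_1=O(N^2)$. Apply each move $(e,w)$ with multiplicity $\xi_w$. The pool is large enough, since all multiplicities are $O(N^4\log^2N)$.

In this way we can change $\sigma_1$ by any amount $O(1/M)$ and, independently, $\sigma_2$ by any amount $O(1/M^2)$, with errors $O(2^{-N^2})$. The values $g'(0),\sigma_3,\dots,\sigma_r$ are unchanged. For $s>r$, the change in $\sigma_s$ is $O(N^7)M^{-s}$, hence at most one in absolute value.

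*Step 3: the item classes.* For $i=1,\dots,2\nu$, write $h=h_i$ and set

$$A_2:=\frac{f_0(h)-hf_0'(h)-\lambda}{h^2},\qquad A_1:=-f_0'(h)-2A_2h.$$

The function $f_0(u)+A_1u+A_2u^2$ has value $\lambda$ and derivative zero at $h$. Since $(f_0-uf_0')'=-uf_0''$ and $0\le h-\eta\le\eta/M^2$, we have $A_2=O(1/M^2)$. Since $h=O(1/M)$, we also have $A_1=O(1/M)$.

Obtain *item class* $i$ from the base class by changing $\sigma_1$ by $2A_1$ and $\sigma_2$ by $-6A_2$, as in Step 2. By (7), both $f_i(h)-\lambda$ and $f_i'(h)$ are $O(\eta^r+2^{-N^2})=O(\Gamma/M^2)$. Together with (8), this gives, for $u\in[0,1]$,

$$\begin{aligned}g_i(u)-\lambda u&\le O(\Gamma/M^2)-u(u-h_i)^2/720,\\ g_i(h_i)-\lambda h_i&\ge-O(\Gamma/M^2).\end{aligned}\tag{9}$$

*Step 4: the remaining classes.* We use the following *lowering* procedure. Append a plain feature and decrease its count in unit steps from $n$ to $n/2$; then repeat with further features. Uniformly on $[0,1]$, one step decreases $\log p_c$ by at most $2/n$, and one whole feature decreases it by at least $1/2$. We can thus decrease $g_c(1)$, or $g_c'$ at a given point, by any prescribed amount $O(M\log N)$, with error $o(1)$. This takes $O(M\log N)$ features, which add $o(1)$ to $\phi_c''$ by (5).

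The *reference class* $\star$ starts with $2N^2+1$ plain features with count zero, so that $|g_\star(1)|=O(N^2\log N)$. Lower it until

$$\gamma:=g_\star(1)=\lambda+1-\log\alpha-1/30+o(1).$$

By (5), $g_\star''(u)\ge2N^2\big(1/u-1/(n+u)\big)\ge N^2/u$. Hence $g_\star-N^2\psi$ is convex, and

$$g_\star(u)\le u\gamma+N^2\psi(u).\tag{10}$$

A *filler class* has parameters $a\in[0.1,0.3]$ and $\bar u\in[\Gamma/M^2,1/2]$. It starts with $\lfloor aN\rfloor$ plain features with count $N$, so that $|g_c'(\bar u)|=O(N\log N)$. Lower it until $g_c'(\bar u)=\lambda+o(1)$.

On $[0,1]$ we then have $\phi_c''=a+o(1)$, and hence $ug_c''(u)\le-1/2$ for $u>0$. It follows that $g_c'(u_c)=\lambda$ at a point $u_c=(1+o(1))\bar u$. Integration by parts gives $g_c(u_c)-\lambda u_c=u_c-v_c$, where

$$v_c:=\int_0^{u_c}u\,\phi_c''(u)\,du=(1+o(1))\,a\bar u^2/2.$$

These estimates are uniform in $a$ and $\bar u$. Since $g_c''\le-1/2$,

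$$g_c(u)-\lambda u\le u_c-v_c-(u-u_c)^2/4.\tag{11}$$

We choose the fillers so as to control both $\sum u_c$ and $\sum v_c$. Start from

$$S:=1-x_0,\qquad E:=\lambda+S-\gamma-\log\alpha-\Gamma/2=1/30+o(1).$$

While $S>\Gamma/M$, create a filler with $\bar u=S/2$ and $a=8E/S^2-1/15$. Then subtract $u_c$ from $S$ and $v_c$ from $E$.

Whenever $a$ is admissible, the new values are $(1+o(1))S/2$ and $(1+o(1))S^2/120$, with error bounds independent of earlier rounds. By induction, $E/S^2=1/30+o(1)$ throughout, and $a=1/5+o(1)$ is always admissible. The process stops after $O(N)$ rounds, with $S$ and $E$ positive and $O(\Gamma/M)$. Thus $K=O(N)$, $\sum u_c=1-x_0-S$, and

$$V:=\lambda+\sum_{\text{fillers}}(u_c-v_c)=\gamma+\log\alpha+\Gamma/2+O(\Gamma/M).\tag{12}$$

*Step 5: the gap.* Let $W:=\max\{G(q):q_\star=0\}$. We claim that

$$W\ge V-O(\Gamma/M)\ \text{ if the instance is solvable},\qquad W\le V-\Gamma\ \text{ otherwise}.\tag{13}$$

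We use the identity $G(q)=\lambda+\sum_c(g_c(q_c)-\lambda q_c)$.

Given a solution with $\nu$ elements, assign mass $h_i$ to its items and zero to the other items. This uses mass $x_0$. Assign $u_c$ to each filler, and add the remainder $S$ to the first filler. That filler has $u_c=1/2+o(1)$, so the addition costs $O(S^2)$. The first claim follows from (9).

Now take any $q$ with $q_\star=0$. For items, let $\bar q_i$ be the point of $\{0,h_i\}$ nearest to $q_i$. For fillers, let $\bar q_c:=u_c$. Since $q_i(q_i-h_i)^2\ge\frac\eta2(q_i-\bar q_i)^2$, (9) and (11) give

$$G(q)\le V+O(\Gamma/M)-\frac\eta{1440}\sum_{c\ne\star}(q_c-\bar q_c)^2.\tag{14}$$

If the instance is unsolvable, every set $I$ of items satisfies

$$\Big|\sum_{i\in I}h_i-x_0\Big|=\eta\,\Big||I|-\nu+\rho\Big(\sum_{i\in I}b_i-B\Big)\Big|\ge\eta\rho,$$

because $\rho\nu B\le1/2$. Hence $|\sum(q_c-\bar q_c)|\ge\eta\rho-S\ge\eta\rho/2$. By the Cauchy–Schwarz inequality, the term subtracted in (14) is at least $M\Gamma/(5760K)$. This exceeds $2\Gamma$, which proves (13).

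In both cases $W=V+o(1)$. The upper bound is (14). For the lower bound, give zero mass to all items and add $x_0+S=o(1)$ to the first filler. In particular, $|W-\gamma|=O(1)$.

*Step 6: dominance.* Each $\phi_c$ is convex and vanishes at zero, so $g_c(xu)\le xg_c(u)-u\psi(x)$ for $x,u\in[0,1]$. Together with (10), this shows that every $q$ with $q_\star=u$ satisfies

$$G(q)\le u\gamma+(1-u)W+N^2\psi(u)-\psi(1-u).$$

If $u\le1/2$, then $\psi(u)\le-u\log2$ and $-\psi(1-u)\le u$, so $G(q)\le W$. If $u\ge1/2$, put $x=1-u$. Then $\psi(u)\le-x/2$, and

$$G(q)\le\gamma+x\big(O(1)-N^2/2\big)-\psi(x)\le\gamma+\exp\big(O(1)-N^2/2\big).$$

By Lemma 1,

$$\gamma\le\log\hat L-\kappa\le\max\{W,\ \gamma+O(\Gamma/M)\}.\tag{15}$$

Take $c'=\star$ and any other class $c''$. If $\pi_{c''}\ge\pi_\star$ and $L(\theta)>0$, the posterior has $q_\star\le1/2$, so $\log L(\theta)\le\kappa+W$. Conversely, if $q$ attains $W$, then $\hat\theta(q)$ has $\pi_\star=0$ and log-likelihood at least $\kappa+W$. The numerator of (3) therefore equals $\exp(\kappa+W)$. By (12), (13) and (15),

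$$\alpha^*\ge\alpha\ \text{ if the instance is solvable},\qquad\log\alpha^*\le\log\alpha-\Gamma/3\ \text{ otherwise}.\tag{16}$$

Thus $\star$ dominates $c''$ exactly when the instance is unsolvable, as required for (a).

For (b), omit the class $\star$. Then $\log\hat L=\kappa+W$, where $\kappa$ now refers to the smaller data set. By (13), it suffices to compare $\hat L$ with a rational number whose logarithm is within $\Gamma/10$ of $\kappa+V-\Gamma/2$. Such a number can be computed with polynomially many bits.

*Step 7: the data table.* Let $\tilde{\mathbf f}=(1,\dots,1)$, and give each class $n$ rows. In an item class, the first four features equal one in exactly the following rows:

| Feature | Rows with value one |
|---|---|
| $F_1$ | $1,\dots,M$ |
| $F_2$ | $M-2,\dots,2M-3$ |
| $F_3$ | $1,2,3,4$ |
| $F_4$ | $1,2$ |

With the graph of type II, their pairs are $(M,n)$, $(M,n)$, $(0,3)$ and $(2,4)$. The first two account for two of the plain features that completed the base class. For type I, erase $F_3$ outside rows $M-2,\dots,M$, and $F_4$ outside rows $1,\dots,4$. This gives the same pairs.

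In the other classes these four features are identically one. Every further plain feature with count $k$ is a column with $k$ ones in the rows of its class. We equalise the numbers of features with pairs $(n,n)$, which do not affect $g_c$.

The table has size polynomial in $N$. The real numbers used in the construction can be computed with error $2^{-N^2}$ in polynomial time, by evaluating logarithms and by bisection. This suffices, since all the required tolerances are at least $2^{-O(N)}$. □

**Proof of Theorem 2.** Use the construction above with $\alpha=1/2$. By (13) and (16), error $\varepsilon=\Gamma/10$ in either quantity decides Subset Sum. The instance is built in time $\mathrm{poly}(N)$, and

$$1/\varepsilon=O\big(M^8B^{2+6/(r-3)}\big).$$

Choose $r$ such that $\big(2+\frac6{r-3}\big)\big(\frac12-\delta\big)<1-\delta$. The strict inequality absorbs the powers of $\log B$, so the total time is $\mathrm{poly}(\nu)B^{1-\delta}$. By [1], this refutes SETH. □

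**Proof of Theorem 3.** For a set $A$ of classes, let $V_A(x)$ be the maximum of $\sum_{c\in A}g_c(q_c)$ over nonnegative masses with sum $x$. Consider the grid

$$X:=\Big\{\frac{i^2}{2\tau^2},\ 1-\frac{i^2}{2\tau^2}:\ i=0,\dots,\tau\Big\}.$$

Let $\bar x$ be the grid point nearest to $x$, with ties broken downwards. This rounding is monotone, and the grid spacing gives

$$(\bar x-x)^2\le2\min\{x,1-x\}/\tau^2.\tag{17}$$

We first approximate $V_A$ on all of $X$.

*Step 1: ordering the classes.* Call a class *positive* if $n_c>0$ and it has no pair with $k_{cj}=0<n_{cj}$. Pairs with $k_{cj}=n_{cj}$ do not affect $g_c$ and are ignored in Steps 1 to 3. By (5), a non-positive class has $g_c''\ge-1$. A positive class has $p_c(0)>0$, $\phi_c''\le m+1$, and $\phi_c''(u)\le4\phi_c''(v)$ for $0\le u\le v\le1$.

Let $q$ attain $V_A(x)$, where $0<x\in X$. Positive classes have $q_c>0$, because $g_c'(0+)=+\infty$. All classes with $q_c>0$ share the same derivative $g_c'(q_c)=\log Z$. At most one of them has $g_c''(q_c)>0$, since otherwise a transfer of mass between two such classes would increase the objective.

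If this class exists and is positive, call it *exceptional*. It has $q_c>1/(m+1)$. Every other positive class has $q_c\phi_c''(q_c)\le1$, and hence $\int_0^{q_c}\phi_c''\le4$. By (4) and (5),

$$p_c(0)\le p_c(q_c)=Zq_c\le\exp(4)\,p_c(0).$$

List the positive classes by increasing $p_c(0)$, followed by the non-positive classes. Then move the exceptional class, if any, to the end. Only $K+1$ orders can arise, and the algorithm tries them all. In the correct order, the partial sums $x_j:=q_1+\dots+q_j$ satisfy $x_j=O(Kq_j)$ for every positive, non-exceptional class $j$.

*Step 2: rounding.* Put $q_j':=\bar x_j-\bar x_{j-1}$, where the empty partial sum is zero. These masses are nonnegative, have sum $x$, and vanish whenever $q_j$ does. By (17), $(q_j'-q_j)^2\le8x_j/\tau^2$.

Expand the objective about $q$. The first-order terms cancel, because the derivatives are equal. A non-positive class then loses at most $(q_j'-q_j)^2/2$. By the convexity of $\phi_j$, a positive class loses at most

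$$q_j'\log(q_j'/q_j)-(q_j'-q_j)\le(q_j'-q_j)^2/q_j.$$

By Step 1, the total loss is $O((K^2+m)/\tau^2)$. Up to this error, $V_A(x)$ is therefore the best final value, over the orders tried, of the recursion

$$T_1(x):=g_1(x),\qquad T_j(x):=\max_{y\in X,\ y\le x}\big[T_{j-1}(y)+g_j(x-y)\big].$$

*Step 3: evaluating the recursion.* The function $g_j''$ is rational of degree $O(m)$. By root isolation, split $[0,1]$ into $O(m)$ intervals on which $g_j$ is concave or convex. For one such interval $J$, consider the matrix with rows $x$, columns $y$ and entries $T_{j-1}(y)+g_j(x-y)$, restricted to $x-y\in J$.

The admissible rows of a column are consecutive, so they form a union of $O(\log\tau)$ dyadic blocks of row indices. Assign the column to these blocks. Each block and its columns form a full rectangular matrix. The side lengths of all these matrices sum to $O(\tau\log\tau)$.

In each rectangle, the difference between any two columns is monotone in $x$, in a direction determined by the concavity or convexity of $g_j$. Scan the middle row, split the columns at a maximiser (keeping it on both sides), and recurse. This finds all the row maxima with $O(\tau\log^2\tau)$ evaluations for each $J$.

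If entries are evaluated with error $\zeta$, the same monotonicity shows that each level of the search loses at most $2\zeta$. Hence $O(\log(\tau\cdot\mathrm{size}))$ bits of precision suffice. Taking $\tau$ to be a sufficiently large multiple of $\sqrt{(K^2+m)/\varepsilon}$ gives $V_A$ on $X$ in the stated time. With all the classes in $A$, we obtain $\log\hat L=\kappa+V_A(1)$.

*Step 4: the constrained maximum.* Let $A$ now contain the classes other than $c'$ and $c''$. Fix $q$, write $s:=q_{c'}$ and $x:=q_{c'}+q_{c''}$, and maximise $\log l+\sum_cq_c\log\pi_c$ subject to $\pi_{c''}\ge\pi_{c'}$.

Restricting to positive parameters does not change the supremum. Indeed, zero parameters can be perturbed, those of $c'$ much less than the others. By homogeneity, we may also relax $\sum\theta_c=1$ to $\sum\theta_c\le1$. In the logarithms of the parameters, we then maximise a concave function over a convex set, under one strictly feasible linear constraint. Lagrange duality and Lemma 1(a) give the value

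$$\kappa+\sum_{c\in A}\phi_c(q_c)+\min_{-k_{c'}\le t\le s}\Psi_x(t),\qquad\Psi_x(t):=\phi_{c'}(t)+\phi_{c''}(x-t).$$

Let $t_x$ minimise the strictly convex function $\Psi_x$ on $[-k_{c'},x]$. By (6) and its equality case, the logarithm of the numerator of (3) is

$$\kappa+\max_{0\le x\le1}\big[V_A(1-x)+U(x)\big],$$

where

$$U(x):=\max_{0\le s\le x}\big[\Psi_x(\min\{s,t_x\})-\psi(s)-\psi(x-s)\big].$$

If $A$ is empty, only $x=1$ is allowed.

Restricting $x$ to $X$ costs at most $4/\tau^2$. To see this, take an optimal $\theta$, whose posterior gives mass $x$ to $\{c',c''\}$. If $x\in\{0,1\}$, nothing is lost. Otherwise rescale the posterior inside and outside this pair so that the mass becomes $\bar x$. The loss in (6) is a binary Kullback–Leibler divergence, which is at most $(\bar x-x)^2/(x(1-x))\le4/\tau^2$ by (17).

It remains to evaluate $U(x)$ for $x\in X$. The point $t_x$ is an endpoint or solves $p_{c'}(t)=p_{c''}(x-t)$. An optimal $s$ is found among $0$, $x$, $x/2$, $t_x$ and the solutions of

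$$(x-s)\,p_{c'}(s)=s\,p_{c''}(x-s).$$

If this equation is an identity, the objective is constant for $s\le t_x$ and its solutions are not needed. After clearing denominators, both equations have degree $O(m)$ and rational coefficients of polynomial length. Also, $\psi$ has modulus of continuity $O(\zeta\log((d+2)/\zeta))$ on $[0,d+1]$. Root isolation therefore evaluates $U(x)$ to the required accuracy in time $\mathrm{poly}(\mathrm{size},\log(1/\varepsilon))$. Since $X$ is symmetric, Step 3 supplies all the values $V_A(1-x)$. Subtracting $\log\hat L$ gives $\log\alpha^*$.

For the truncated likelihood, $q$ is supported on $\{c',c''\}$. The constrained maximum of the log-likelihood is then $\kappa+U(1)$. The unconstrained one is given by the same expression with $s$ in place of $\min\{s,t_1\}$. No grid is needed, which proves the last claim. □
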